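# Generic Lipschitz Extensions for Real-Valued Graph Statistics: A Sharp Query Threshold and Polynomial Lower Bounds on Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-valued function that is Lipschitz in node distance on a class of graphs always extends to all graphs with stretch 1. The known general constructions take exponential time. We determine how much stretch is needed to avoid exponentially many evaluations of the function.

Every hereditary class of labeled graphs that is closed under disjoint unions has a threshold $\rho\in[1,\infty]$. At stretch $\rho$, an extension of any 1-Lipschitz function can be evaluated to within $\pm1$ on $N$-node graphs with $O(N^2)$ queries to the function. At any fixed smaller stretch, $2^{\Omega(N)}$ queries are necessary. The threshold is exactly the least stretch at which extensions *exist* for all Lipschitz functions with values in finite-dimensional normed spaces. If injective one-way functions secure against circuits exist, then no polynomial-time algorithm beats $\rho$ even when it is given a program that is promised to compute a Lipschitz function.

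For graphs of maximum degree $D$, we prove that $\rho=\Omega(D^{1/8})$, while stretch $D+2$ is achievable in polynomial time. If the function is Lipschitz up to degree $D+\sigma$, the lower bound is still $\Omega((D/(\sigma+1))^{1/8})$.

## 1 Introduction

A node differentially private algorithm must behave almost identically on two graphs that differ in one node and its edges. Most graph statistics are unstable under such a change, although many are stable on the class $\mathcal G^D$ of graphs of maximum degree at most $D$. This observation led to a design method [BBDS13, KNRS13, CZ13]: extend the statistic from $\mathcal G^D$ to all graphs, and add noise proportional to the Lipschitz constant of the extension.

Raskhodnikova and Smith [RS15] posed two questions about this method. One is whether a good extension exists, and the other is whether it can be computed efficiently. The questions appear to concern different functions. For real-valued functions, existence is automatic and only efficiency is in doubt. For vector-valued functions, existence itself can fail. We show that, for algorithms that must handle every function, the two questions have the same answer.

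**Lipschitz extensions.** Let $\mathcal G$ be the set of finite simple graphs whose vertices are named by positive integers. Let $\mathcal G_N$ consist of those with names in $[N]$. Two graphs are *neighbors* if deleting a vertex from one gives the other. The *node distance* $d$ is the resulting shortest-path metric.

We allow the function to be Lipschitz on a larger class than the one on which it has to be reproduced.

**Definition 1.1 (Extension).** A pair of graph classes $\mathcal H_0\subseteq\mathcal H$ is *admissible* if both are closed under isomorphism and vertex deletion, and $\mathcal H_0$ contains the one-vertex graphs and is closed under disjoint unions. An *$L$-extension* of a 1-Lipschitz function $f$ on $\mathcal H$ is an $L$-Lipschitz function on $\mathcal G$ that equals $f$ on $\mathcal H_0$. We use the same term when all classes are restricted to $\mathcal G_N$.

For $\mathcal H_0=\mathcal H$, this is a Lipschitz extension with stretch $L$ in the sense of [RS15].

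**What was known about existence and efficiency.** Real-valued functions always have 1-extensions [McS34]. For hereditary classes one can take
$$\hat f(G)=\max\{f(G-S)-|S| \;:\; S\subseteq V(G),\ G-S\in\mathcal H\},\tag{1}$$
at the cost of up to $2^N$ evaluations of $f$. The general construction of Cummings and Durfee [CD20] is also exponential.

Efficient extensions have been built for particular statistics. These include subgraph counts [KNRS13, CZ13], degree distributions [RS15, DLL16], the size of a spanning forest [KRST23] and weighted edge sums [ASSSU26]. For functions into $\ell_1^3$ and $\ell_2^2$, [RS15] showed that stretch bounded away from 1 can be necessary.

Two kinds of computational lower bound are related to ours. Blocki et al. [BBDS13] used the hardness of set cover to rule out efficient smooth projections onto $\mathcal G^D$. Their argument gives a logarithmic factor, and it concerns algorithms that output a graph. Lower bounds for local Lipschitz filters [JR13] and privacy wrappers [LRSS25] concern untrusted functions, which may violate the Lipschitz condition anywhere. We know of no earlier lower bound for extending a real-valued function that is guaranteed to be Lipschitz on $\mathcal G^D$.

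### 1.1 Our Contributions

**A Sharp Threshold (Section 3).** The threshold is defined by a standard object of extension theory [LN05, AP20].

**Definition 1.2 (Random projection).** A *random projection* on $\mathcal G_N$ assigns to each $G\in\mathcal G_N$ a distribution $\mu_G$ on $\mathcal H\cap\mathcal G_N$, which is the point mass at $G$ whenever $G\in\mathcal H_0$. It is *$L$-Lipschitz* if, for all neighbors $G,G'$, the distributions $\mu_G,\mu_{G'}$ have a coupling with expected node distance at most $L$. Let $\rho_N$ be the least achievable $L$, and let $\rho=\rho(\mathcal H_0,\mathcal H)=\sup_N\rho_N$.

An *$L$-extender* on $\mathcal G_N$ is a randomized algorithm $\mathcal A$ with oracle access to a function $f:\mathcal H\cap\mathcal G_N\to\mathbb R$. For each 1-Lipschitz $f$, there must be an $L$-extension $\hat f$ with $\Pr[|\mathcal A^f(G)-\hat f(G)|\le1]\ge2/3$ for all $G\in\mathcal G_N$. Queries may be adaptive, and computation is unrestricted.

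**Theorem 1.3.** *Fix an admissible pair and a real number $L\ge1$.*

1. *Suppose $L\ge\rho$. Then for every $N$, every 1-Lipschitz function from $\mathcal H\cap\mathcal G_N$ to a normed space has an $L$-extension. There is also an $L$-extender that makes $O(N^2)$ queries.*
2. *Suppose $L<\rho$. Then for all large $N$, some 1-Lipschitz function from $\mathcal H\cap\mathcal G_N$ to a finite-dimensional normed space has no $L$-extension. Moreover, every $L$-extender makes $2^{\Omega(N)}$ queries.*

Thus no algorithm with subexponentially many queries obtains better stretch than averaging $f$ over a random projection. Below the threshold, the exhaustive search (1) is optimal up to the constant in the exponent.

**Functions Given by Programs (Section 4).** A query bound leaves open the possibility of extending a function by inspecting its code. Some assumption is needed to exclude this, since (1) is easy to compute for $\mathcal G^D$ if $\mathrm P=\mathrm{NP}$.

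**Theorem 1.4.** *Assume there is an injective one-way function secure against polynomial-size circuits. Fix an admissible pair and $1\le L<\rho$. There is a polynomial-time computable real-valued function $F(\kappa,G)$ with the following property. No randomized polynomial-time algorithm $\mathcal A(\kappa,G)$ evaluates an $L$-extension of $F(\kappa,\cdot)$, to within $\pm1$ with probability $2/3$, for every string $\kappa$ such that $F(\kappa,\cdot)$ is 1-Lipschitz on $\mathcal H$.*

**Bounded-Degree Graphs (Section 5).** For the class used most often in node privacy, the threshold is polynomial in the degree bound.

**Theorem 1.5.** *There is an absolute constant $c>0$ such that, for all integers $D\ge1$ and $\sigma\ge0$,*
$$c\left(\frac D{\sigma+1}\right)^{1/8}\le\ \rho(\mathcal G^D,\mathcal G^{D+\sigma})\ \le\ 2+\frac D{\sigma+1}.$$
*The upper bound is attained by a deterministic polynomial-time extender.*

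The upper bound follows quickly from the greedy procedure of Day, Li and Lyu [DLL16]. Our contribution is the lower bound. Together with Theorem 1.3, it shows that the best stretch for extending arbitrary real-valued functions from $\mathcal G^D$ with polynomially many queries is $D^{\Theta(1)}$. Under the assumption of Theorem 1.4, the same holds for polynomial-time algorithms that are given code.

**Scope.** The hard functions are artificial and use vertex names. Theorem 1.4 concerns a family of functions under a Lipschitz promise, rather than one fixed function. The normed space in Theorem 1.3 is a Lipschitz-free space, and we make no claim about $\ell_1$ or $\ell_2$ targets. Our bounds apply to Lipschitz extensions, not to all private algorithms; for approximate privacy, Aden-Ali et al. [ASSSU26] obtain projections with a different kind of stability and small degree slack. The correct exponent in Theorem 1.5 remains open.

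## 2 Definitions

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. The graph with no vertices is $\emptyset$. For a distribution $\mu$, we write $\mu(g)$ for the mean of $g$.

### 2.1 Graph Metrics

Some shortest path between any two graphs first deletes vertices and then inserts vertices. If its endpoints are in $\mathcal H$, such a path stays in $\mathcal H$. It therefore suffices to check the Lipschitz condition on neighbors in $\mathcal H$. Also, $\rho_N\ge1$, because $\mathcal H_0$ contains a pair of neighbors.

### 2.2 Basic Tools

**Greedy truncation.** Given a cap $q$, scan the edges of a graph in lexicographic order. Keep an edge if both endpoints have fewer than $q$ kept edges so far. Let $k_v(G)$ be the final number of kept edges at $v$.

**Lemma 2.1** ([DLL16]). *For every vertex $u$, we have $\sum_{v\ne u}|k_v(G)-k_v(G-u)|\le q$.*

*Proof.* Run both scans together and track this sum. Edges at $u$ increase it by at most $q$ in total. Suppose another edge is kept in just one scan. One of its endpoints is full in the other scan, so the discrepancy at that endpoint falls by 1. The discrepancy at the other endpoint rises by at most 1. ∎

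**List decoding.** We use the following result of Guruswami and Sudan [GS00]. For each fixed prime $P$ and $\epsilon>0$, Reed–Solomon codes concatenated with Hadamard codes give $P$-ary codes of polynomial length. These codes can be encoded, and list decoded from agreement $1/P+\epsilon$, in deterministic polynomial time.

**Lemma 2.2.** *Fix $Q\ge2$, $\beta>0$ and a finite set of functions $W:[Q]\to[-1,1]$. Write $\overline W$ for the average of $W$. For some $c>0$, all large $n$ and all $\lambda\le n^c$, there is a polynomial-time code $C_n:\{0,1\}^\lambda\to[Q]^n$ with the following property. Given $W_1,\dots,W_n$ from the fixed set, one can list in polynomial time all $k$ with*
$$\sum_i\big(W_i(C_n(k)_i)-\overline W_i\big)\ge\beta n.$$

*Proof.* Take the code above with $P>4Q/\beta$. Repeat and pad it to length $n$. For small $c$ the padding is $o(n)$, and the repetitions can be decoded separately. Obtain $C_n$ by reducing symbols modulo $Q$.

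For each $W$, pick a symbol $z(W)$ that equals $a$ with probability $(1+(W(a)-\overline W)/2)/Q$. The word $(z(W_i))_i$ has expected agreement at least $(1+\beta/2)/Q$ with $C_n(k)$. So one of the constantly many maps $z$ achieves this agreement. One of the $\lceil P/Q\rceil$ lifts $(z(W_i)+jQ)_i$ then has agreement at least $(1+\beta/2)/(P+Q)>1/P$ with the $P$-ary codeword. Decode all these words. ∎

**Locked boxes.** The next lemma is standard.

**Lemma 2.3.** *Under the assumption of Theorem 1.4, there is a randomized polynomial-time algorithm $\mathrm{Lock}(k,z)$ that puts a string $z$ in a box with password $k\in\{0,1\}^\lambda$, where $\lambda$ is a square. Given the box and $k'$, one can decide in deterministic polynomial time whether $k'=k$, and recover $z$ if so. For uniform $k$, boxes holding any two strings of the same polynomial length are indistinguishable to polynomial-size circuits.*

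*Proof.* Split $k$ into $\sqrt\lambda$ equal pieces and publish their images under the injective one-way function. Take one hard-core bit of each piece [GL89]. Expand these bits with a pseudorandom generator [HILL99], and use the result to mask $z$. ∎

## 3 General Results on the Complexity of Extensions

*Proof of Theorem 1.3 (item 1).* Let $\mu$ be an optimal random projection and set $\hat f(G)=\mu_G(f)$. This is a $\rho_N$-extension. A real-valued 1-Lipschitz $f$ varies by at most $2N$ on $\mathcal G_N$, so $O(N^2)$ samples estimate $\hat f(G)$ to within 1. ∎

For the lower bound, one might try to hide the value of $\hat f$ at a single graph. However, an algorithm can answer with the value of $f$ at a nearest member of $\mathcal H_0$, and this answer is roughly consistent with all of $f$. The real difficulty is to make answers at different graphs consistent with each other.

We will construct two nearby, identically distributed graphs $Y,Y'$ and functions $f_0,\dots,f_T$. To an algorithm that knows only $Y$, the function $f_t$ looks like a cone of height $t$ centered at its input. To an algorithm that knows only $Y'$, it looks like a cone of height $t+1$. The Lipschitz condition then limits how quickly the algorithm's answer can grow with the height, and for large $T$ the answer falls too far behind.

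### 3.1 A Hard Distribution on Pairs of Graphs

Fix $L<\rho$, and fix $N_0$ with $\rho_0:=\rho_{N_0}>L$. Let $\mathcal X=\mathcal H\cap\mathcal G_{N_0}$ and $\mathcal X_0=\mathcal H_0\cap\mathcal G_{N_0}$. A *triple* $(y,y',g)$ consists of graphs $y,y'\in\mathcal G_{N_0}$ and a rational 1-Lipschitz function $g:\mathcal X\to[-N_0,N_0]$. Its *reversal* is $(y',y,-g)$.

**Lemma 3.1.** *For every rational $\eta\in(0,1/2]$, there is a finitely supported rational distribution $\pi$ on triples with the following properties.*

1. *It is invariant under reversal.*
2. *With probability $\eta$, the graphs $y,y'$ are neighbors. Otherwise $y=y'\in\mathcal X_0$.*
3. *There is a function $\nu$ with $|\nu|\le N_0$ and $\mathbb E\,\nu(y)=\eta\rho_0/2$ such that*
$$\mathbb E[g(x)\mid y]\le-\nu(y)+2\eta|\mathcal X_0|\,d(x,y)\qquad\text{for all }x\in\mathcal X.$$

*Proof.* By Kantorovich duality,
$$\rho_0=\min_\mu\max_{(y,y',g)}\big(\mu_{y'}(g)-\mu_y(g)\big).$$
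Here $\mu$ ranges over random projections and $y,y'$ over neighbors. The function $g$ ranges over the vertices of the polytope of 1-Lipschitz functions on $\mathcal X$ with $g(\emptyset)=0$. This is a finite rational zero-sum game, so the maximizer has a rational optimal mixed strategy $\pi_0$. Reversal preserves payoffs, so we may take $\pi_0$ to be invariant under it.

Let $\pi$ draw from $\pi_0$ with probability $\eta$. Otherwise it outputs $(y,y,0)$ for a uniform $y\in\mathcal X_0$. Items 1 and 2 hold.

Put $c_y(x)=-\mathbb E_\pi[g(x)\mid y]$. By reversal invariance, the payoff of $\mu$ against $\pi$ is $2\,\mathbb E\,\mu_y(c_y)$. Its minimum over $\mu$ is $\eta\rho_0$. This minimum also equals $2\,\mathbb E\,\nu(y)$, where
$$\nu(y)=c_y(y)\ \text{ for }y\in\mathcal X_0,\qquad\nu(y)=\min_{x\in\mathcal X}c_y(x)\ \text{ otherwise}.$$
The inequality in item 3 is immediate for $y\notin\mathcal X_0$. Given $y\in\mathcal X_0$, the triple came from $\pi_0$ with conditional probability at most $2\eta|\mathcal X_0|$. Hence $c_y$ is $2\eta|\mathcal X_0|$-Lipschitz, and the inequality follows. ∎

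### 3.2 From the Distribution to Hard Functions

Choose rational constants in the following order.

- Choose $\gamma\in(0,1/3)$ so that $\gamma':=\frac{1-3\gamma}{1+\gamma}\rho_0-(1+\gamma)L$ is positive.
- Choose an integer $T\ge(1+2N_0+4LN_0)/\gamma'$.
- Set $K=(T+1)(\rho_0+2)/\gamma$.
- Choose $\eta\in(0,1/2]$ with $8\eta|\mathcal X_0|K\le\gamma$.

These constants are fixed in Sections 3 and 4, while $n$ grows. Set
$$m=\eta n,\qquad R=Km,\qquad\Delta=(1-3\gamma)\rho_0m,\qquad h=\Delta/(1+\gamma).$$

A *sample* consists of $n$ independent triples $(y_i,y_i',g_i)\sim\pi$. Split $[nN_0]$ into $n$ blocks, each identified with $[N_0]$. Let $Y$ be the disjoint union of the $y_i$, with $y_i$ placed in block $i$. Define $Y'$ in the same way.

For $H\in\mathcal H$, let $H_i\in\mathcal X$ be its induced subgraph on block $i$. Define
$$\Pi(H)=\sum_ig_i(H_i),\qquad\mathrm{dist}_Y(H)=\sum_id(H_i,y_i),\qquad\chi_Y(H)=\Big(1-\frac{\mathrm{dist}_Y(H)}R\Big)_+,$$
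and define $\chi_{Y'}$ similarly. Let $\theta(H)$ be $\frac12+\Pi(H)/\Delta$, clipped to $[0,1]$. The hard functions are
$$f_t=h\big[(1-\theta)\,t\,\chi_Y+\theta\,(t+1)\,\chi_{Y'}\big],\qquad t=0,\dots,T.$$
They take values in $[0,(T+1)h]$.

Call the sample *typical* if at most $(1+\gamma)m$ indices have $y_i\ne y_i'$, and both $\sum_i\nu(y_i)$ and $\sum_i\nu(y_i')$ are at least $(1-\gamma)\rho_0m/2$. Call a graph $H$

- *$Y$-deviant* if $\Pi(H)\ge\mathbb E[\Pi(H)\mid Y]+\gamma m/2$;
- *$Y'$-deviant* if $\Pi(H)\le\mathbb E[\Pi(H)\mid Y']-\gamma m/2$.

The triples remain independent given $Y$. Hoeffding's inequality therefore gives, for every $Y$ and every fixed $H$,
$$\Pr[\text{sample is atypical}]\le e^{-\Omega(n)},\qquad\Pr[H\text{ is }Y\text{-deviant}\mid Y]\le e^{-\Omega(n)}.\tag{2}$$
The same holds for $Y'$.

**Lemma 3.2.** *For a typical sample, the following hold.*

1. *Each $f_t$ is 1-Lipschitz on $\mathcal H$.*
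2. *If $H$ is not $Y$-deviant, then $f_t(H)=th\chi_Y(H)$. If $H$ is not $Y'$-deviant, then $f_t(H)=(t+1)h\chi_{Y'}(H)$.*
3. *Any $L$-extensions $\hat f_0,\dots,\hat f_T$ have values $O(n)$ at $Y$ and $Y'$, and satisfy*
$$\sum_{t=1}^T\big(\hat f_t(Y)-\hat f_{t-1}(Y')\big)\ge m.$$

*Proof.* (1) The functions $\chi_Y,\chi_{Y'}$ are $1/R$-Lipschitz and differ by at most $2m/R$. The function $\theta$ is $1/\Delta$-Lipschitz. So between neighbors, $f_t$ changes by at most
$$\frac{h(T+1)}R+\frac h\Delta\Big(1+\frac{2mT}R\Big)=\frac1{1+\gamma}\Big(1+\frac{(T+1)\Delta+2mT}R\Big)\le1.$$

(2) If $\mathrm{dist}_Y(H)\ge2R$, both cones vanish at $H$. Otherwise Lemma 3.1 gives
$$\mathbb E[\Pi(H)\mid Y]\le-(1-\gamma)\rho_0m/2+4\eta|\mathcal X_0|R\le-(1-2\gamma)\rho_0m/2.$$
If $H$ is not $Y$-deviant, it follows that $\Pi(H)\le-\Delta/2$, and so $\theta(H)=0$. Reversal gives the statement for $Y'$.

(3) Let $Y^\circ$ be $Y$ with all blocks where $y_i\ne y_i'$ deleted. It is a disjoint union of members of $\mathcal X_0$, so it lies in $\mathcal H_0$. It is obtained from either $Y$ or $Y'$ by deleting at most $2N_0m$ vertices. Since $Th\le R$,
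$$f_T(Y^\circ)-f_0(Y^\circ)\ge Th(1-2N_0m/R)\ge Th-2N_0m.$$
Comparison with $Y^\circ$ gives the $O(n)$ bound. It also gives $\hat f_T(Y)-\hat f_0(Y)\ge Th-(2+4L)N_0m$. The sum in item 3 therefore equals
$$\hat f_T(Y)-\hat f_0(Y)-\sum_{t=0}^{T-1}\big(\hat f_t(Y')-\hat f_t(Y)\big)\ \ge\ Th-(2+4L)N_0m-TL(1+\gamma)m\ \ge\ m.\qquad∎$$

### 3.3 Lower Bounds for Queries and for Vector-Valued Functions

*Proof of Theorem 1.3 (item 2).* Let $n=\lfloor N/N_0\rfloor$.

*Queries.* Take an $L$-extender with $q\ge1$ queries, and cut it off after $q$ queries on every oracle. Let $\mathcal A$ output the median of $n$ runs, clipped to the $O(n)$ range from Lemma 3.2(3). By that lemma and (2),
$$\sum_{t=1}^T\big(\mathbb E\,\mathcal A^{f_t}(Y)-\mathbb E\,\mathcal A^{f_{t-1}}(Y')\big)\ge m-O(1).\tag{3}$$

Now run $\mathcal A$ on $Y$ with the oracle $th\chi_Y$. Its queries depend only on $Y$ and its own coins. Except with probability $qe^{-\Omega(n)}$, the sample is typical and no query is $Y$-deviant. In that case, by Lemma 3.2(2), the run is identical to the run with oracle $f_t$. Likewise, $\mathcal A^{f_{t-1}}(Y')$ and $\mathcal A^{th\chi_{Y'}}(Y')$ agree except with probability $qe^{-\Omega(n)}$.

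The graphs $Y$ and $Y'$ have the same distribution. So the left side of (3) is at most $O(n)\,qe^{-\Omega(n)}$, and hence $q=2^{\Omega(N)}$.

*Vector-valued functions.* We use the standard passage to linear extension operators; see [AP20]. Consider the real functions on $\mathcal H\cap\mathcal G_N$ that vanish at $\emptyset$, normed by their Lipschitz constant. Let $Z$ be the dual space. The map that sends $H$ to evaluation at $H$ is 1-Lipschitz into $Z$.

Suppose this map has an $L$-extension $E$. For every real function $f$, define
$$\hat f(G)=f(\emptyset)+E(G)\big(f-f(\emptyset)\big).$$
This is an $L$-extension whenever $f$ is 1-Lipschitz. It is linear in $f$, and $|\hat f(G)|\le(1+2LN)\|f\|_\infty$.

By (2) and Lemma 3.2(2),
$$\big\|\mathbb E[f_t\mid Y]-th\chi_Y\big\|_\infty\le O(n)\big(e^{-\Omega(n)}+\Pr[\text{atypical}\mid Y]\big).$$
Linearity now gives $\mathbb E\hat f_t(Y)=th\,\mathbb E\,\widehat{\chi_Y}(Y)+o(1)$. By reversal, $\mathbb E\hat f_{t-1}(Y')$ has the same value up to $o(1)$. Atypical samples contribute $o(1)$ to these expectations, so this contradicts Lemma 3.2(3) for large $N$. ∎

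## 4 Extending Functions Given by Programs

We now prove Theorem 1.4. The program must compute $f_t$ exactly, without revealing the sample to someone who holds only $Y$ or only $Y'$.

On most inputs, a description of one cone is enough to compute $f_t$. The exceptions are deviant inputs. These are correlated with the sample, so the program can recover the sample from them by list decoding. To give the program access to one cone, we add isolated vertices and encode a password in the pattern of those that are missing. Unlocking a secret by decoding from an approximate set is the idea behind the fuzzy vault of Juels and Sudan [JS06].

### 4.1 The Program

Let $s=\lfloor m/(4T\rho_0)\rfloor$ and $J=(T+1)h+s$. Fix a constant $Q$ such that $Q\ge4J/s$ for all large $n$, and such that all conditional probabilities $\pi(\cdot\mid y)$ are multiples of $1/Q$. A *table for $y$* is a sequence of $Q$ triples whose empirical distribution is $\pi(\cdot\mid y)$.

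Take codes $C_n,C_s$ from Lemma 2.2, with $\beta=\gamma\eta/(2N_0)\le1/4$ and a square $\lambda=n^{\Theta(1)}$. The weight functions used below range over a fixed finite set. A *cell* is an element of $\{0,1\}\times[s]\times[Q]$.

Given a sample and $t\in\{0,\dots,T\}$, let $e=t\bmod2$ and make the following random choices.

- Draw independent uniform $\lambda$-bit strings $\omega,p_0,p_1$, and strings $k_v,r_v$ for each cell $v$. The *special cells* are $v_{b,j}=(b,j,C_s(p_b)_j)$.
- For each $i$, draw a uniform table $\Lambda_i$ for $y_i$, subject to its entry at position $C_n(\omega)_i$ being $(y_i,y_i',g_i)$.
- For each $i$, draw a table $\Lambda_i'$ for $y_i'$ in the same way, using the reversed triple.

In a uniform table for $y_i$, the entry at any fixed position has distribution $\pi(\cdot\mid y_i)$. Hence $(Y,\Lambda)$ is independent of $\omega$. The pair $(Y',\Lambda')$ has the same distribution and is also independent of $\omega$.

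The string $\kappa_t$ consists of $1^n$ and the following boxes, with contents padded to fixed lengths.

| Box | Password | Contents |
|---|---|---|
| cell box $v$, for each cell | $k_v$ | $r_v$ |
| column box $j\in[s]$ | $r_{v_{0,j}}\oplus r_{v_{1,j}}$ | $t$ and the sample |
| side box $e$ | $p_e$ | $(t,Y,\Lambda)$ |
| side box $1-e$ | $p_{1-e}$ | $(t+1,Y',\Lambda')$ |
| final box | $\omega$ | $t$ |

The side boxes are listed in the order $0,1$.

Encode pairs $(v,k)$ as vertex names larger than $nN_0$, written in binary. A cell $v$ is *filled* in $H$ if $H$ has a vertex named $(v,k_v)$. Otherwise it is a *hole*. Using the cell boxes, one can identify the holes and read $r_v$ for each filled cell. We will compute
$$F(\kappa_t,H)=\min\big\{f_t(H),\ (J-\mathrm{holes}(H))_+\big\}.\tag{4}$$
For a typical sample, the right side is a minimum of two 1-Lipschitz functions on $\mathcal H$.

> **Algorithm 1: Evaluation of $F(\kappa,H)$**
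>
> 1. If there are at least $J$ holes, return 0. Otherwise determine $f_t(H)$ as follows and return (4).
> 2. For each $j$ and all filled cells $v=(0,j,a)$ and $v'=(1,j,a')$, try $r_v\oplus r_{v'}$ on column box $j$. If a box opens, compute $f_t(H)$ from its contents.
> 3. Otherwise, for $b=0,1$, decode $C_s$ with weights $W_j(a)=\mathbf 1[(b,j,a)\text{ is a hole}]$. Try the results on side box $b$. Let $(u,\tilde Y,\tilde\Lambda)$ be the contents of a box that opens.
> 4. Decode $C_n$ with weights $W_i(a)=g(H_i)/N_0$, where $g$ is the function in entry $a$ of $\tilde\Lambda_i$. Try the results on the final box.
> 5. If the final box opens, read the triples at positions $C_n(\omega)_i$, reverse them if $u=t+1$, and compute $f_t(H)$. If it does not open, use the value $uh\chi_{\tilde Y}(H)$.

On malformed inputs, the algorithm returns 0. It runs in polynomial time.

**Lemma 4.1.** *For a typical sample, Algorithm 1 computes (4) on every $H\in\mathcal H$.*

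*Proof.* Steps 1 and 2 are correct when they apply. If no column box opens, then for every $j$ at least one of $v_{0,j},v_{1,j}$ is a hole. So for some $b$, at least $s/2$ of the cells $v_{b,j}$ are holes. For $p_b$, the sum in Lemma 2.2 is then at least $s/2-J/Q\ge s/4$. Thus a side box opens in Step 3.

If the final box opens, the algorithm recovers the true sample and $t$. If $H$ is $\tilde Y$-deviant, then $\omega$ is on the list in Step 4, so the final box does open. In the remaining case, the value in Step 5 is correct by Lemma 3.2(2). ∎

### 4.2 Indistinguishability

Let $I_t$ be the edgeless graph on all vertices $(v,k_v)$. Form $G_t$ from $Y\sqcup I_t$ by deleting the $s$ vertices of the cells $v_{e,j}$. Form $G_t'$ from $Y'\sqcup I_t$ by deleting those of the cells $v_{1-e,j}$.

**Lemma 4.2.** *For $1\le t\le T$, the pairs $(\kappa_t,G_t)$ and $(\kappa_{t-1},G_{t-1}')$ are computationally indistinguishable.*

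*Proof.* Let $e=t\bmod2$. In both pairs, the holes are the cells $v_{e,j}$. In both, side box $e$ contains the height $t$, the block part of the given graph, and its tables.

By Lemma 2.3, we may replace the contents of a box by zeros whenever its password is uniform and independent of the contents and of the rest of the pair. Apply the following steps to either pair.

1. Erase the cell boxes $v_{e,j}$. Their passwords occur nowhere else.
2. Each $r_{v_{e,j}}$ now occurs only in the password of column box $j$. These passwords are therefore uniform and independent of everything else. Erase the column boxes.
3. The password $p_{1-e}$ is now independent of everything outside its own box. Erase side box $1-e$.
4. Only one family of tables remains, and together with its graph it is independent of $\omega$. Erase the final box.

The two resulting distributions are identical, because $(Y,\Lambda)$ and $(Y',\Lambda')$ have the same distribution. ∎

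*Proof of Theorem 1.4.* Suppose $\mathcal A$ evaluates $L$-extensions $\hat F_\kappa$ in polynomial time. Amplify and clip it as in Section 3.3.

For a typical sample, the map $G\mapsto\hat F_{\kappa_t}(G\sqcup I_t)$ on $\mathcal G_{nN_0}$ is an $L$-extension of $f_t$. So Lemma 3.2(3) gives
$$\sum_{t=1}^T\big(\hat F_{\kappa_t}(G_t)-\hat F_{\kappa_{t-1}}(G_{t-1}')\big)\ge m-2TLs\ge m/2.$$
By (2), the corresponding sum of expected outputs of $\mathcal A$ is at least $m/2-O(1)$. But the outputs are bounded by $O(n)$, so Lemma 4.2 shows that this sum is $o(1)$. ∎

## 5 The Threshold for Bounded-Degree Graphs

*Proof of Theorem 1.5 (upper bound).* Run greedy truncation with cap $q=D+\sigma+1$. Choose a cutoff uniformly from $\{D+1,\dots,q\}$, and delete every vertex $v$ whose count $k_v(G)$ reaches the cutoff. (Random cutoffs are also used in [ASSSU26].)

Nothing is deleted when $G\in\mathcal G^D$. Every edge between surviving vertices was kept, so the result lies in $\mathcal G^{D+\sigma}$. By Lemma 2.1, neighbors with a shared cutoff give results at expected distance at most $1+q/(\sigma+1)$. The extender averages $f$ over the $\sigma+1$ cutoffs. ∎

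For the lower bound, we turn a random projection into a stable fractional vertex cover of a 3-uniform hypergraph. We then show that no such cover exists. Stability of covering algorithms has been studied under other perturbations in [KY23, FY24].

### 5.1 From Projections to Fractional Covers

Let $b=2\sigma+1$ and $k=\lfloor D/(4b)\rfloor$. Since $\rho\ge1$, we may assume $k\ge256$. Put $M=k^2$. Let $(V,E)$ be a finite $k$-regular 3-uniform hypergraph whose incidence graph has girth greater than $4M+4$. It exists because biregular bipartite graphs of arbitrarily large girth exist [FLSUW95].

A *state* $s$ assigns to every $e\in E$ a bit $a_e$ and a set $B_e\subseteq e\times[k]$. We call $e$ *active* if $a_e=1$. For $z\in e$ and $j\in[k]$, a *$(z,j)$-flip* of $e$ switches between
$$a_e=0,\ (z,j)\notin B_e\qquad\text{and}\qquad a_e=1,\ (z,j)\in B_e,$$
and changes nothing else.

**Lemma 5.1.** *Let $\ell=16\rho$. There is a map $X$ from states to $\mathbb R_{\ge0}^V$ with the following properties.*

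1. *Every active $e$ satisfies $\sum_{v\in e}X_v\ge1$.*
2. *If $W\subseteq V$ meets all but $t$ active hyperedges, then $\|X\|_1\le\ell(|W|+t)$.*
3. *Changing $(a_e,B_e)$ for one $e$ changes $X$ by at most $\ell$ in $\ell_1$.*
4. *For fixed $(z,j)$, applying $(z,j)$-flips to any set of hyperedges changes $X$ by at most $\ell$ in $\ell_1$.*

*Proof.* We encode $s$ as a graph $G_s$. A *cluster* is an independent set of $b$ vertices. There is a cluster $(v,j)$ for each $v\in V$ and $0\le j\le k$. For each $e$, there is a cluster $c_e$ and a list of $D$ private vertices. Join every vertex of $c_e$ to

- all vertices of the three clusters $(v,0)$ with $v\in e$;
- all vertices of the clusters in $B_e$;
- the first $D+b(a_e-3-|B_e|)$ private vertices of $e$.

The last number lies in $[0,D]$. Vertices of $c_e$ have degree $D+ba_e$, and all other vertices have degree at most $D$. Each change in items 3 and 4 alters only edges incident to one cluster. It therefore moves $G_s$ by node distance at most $2b$.

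For graphs $G,H$, form the *disagreement graph* on $V(G)\cap V(H)$, whose edges are the pairs adjacent in exactly one of $G,H$. Let $S(G,H)$ consist of $V(G)\setminus V(H)$ and the vertices covered by the greedy matching of the disagreement graph. The matching is maximal, so $G-S(G,H)$ is an induced subgraph of $H$. By Lemma 2.1 with cap 1, replacing either argument by a neighbor changes $S(G,H)$ in at most two elements.

Take a $\rho$-Lipschitz random projection $\mu$ on a set $\mathcal G_N$ containing all the $G_s$. Put
$$\xi_u(G)=\Pr_{H\sim\mu_G}[u\in S(G,H)].$$
The vector $\xi$ vanishes on $\mathcal G^D$, and its Lipschitz constant in $\ell_1$ is at most $2\rho+2\le4\rho$.

Assign the clusters $(v,\cdot)$ to $v$. Assign $c_e$ and the private vertices of $e$ to one fixed vertex of $e$. Let $X_v(s)$ be $2/b$ times the sum of $\xi_u(G_s)$ over the vertices $u$ assigned to $v$. Items 3 and 4 follow.

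For item 2, delete the clusters $(v,0)$ with $v\in W$, and the clusters $c_e$ of the $t$ remaining active hyperedges. This leaves a graph in $\mathcal G^D$, where $\xi$ vanishes.

For item 1, let $e$ be active. Any set whose deletion leaves maximum degree at most $D+\sigma$ contains either all of $c_e$ or at least $b-\sigma\ge b/2$ of its neighbors. All of these vertices are assigned to members of $e$. ∎

### 5.2 A Random State

Set $\alpha=k^{-1/8}$ and $\tau=\alpha^2$, and let $w(u)=\min\{1,(\tau/u)^2\}$. Draw independent uniform variables $U_v\in[0,1]$. Given these, make each $e$ active independently with probability
$$p_e=\tfrac12\prod_{v\in e}w(U_v),$$
as in the model of Chung and Lu [CL02]. Choose the sets $B_e$ independently and uniformly. Call $v$ a *hub* if $U_v\le\tau$.

The map $X$ sees the state, but not $U$. We first show that it must nevertheless be correlated with $U$. Define
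$$\Gamma=\sum_{v\in V}\mathbb E\big[(\mathbf 1[U_v\le\alpha]-\alpha)X_v\big].$$

**Lemma 5.2.** $\Gamma\ge(\alpha/42-2\ell\alpha^2)|V|$.

*Proof.* Let $I=[\alpha/2,\alpha]$, which lies in $[\tau,1]$. Then $\int_Iw=\tau^2/\alpha$ and $\int_Iw^2=7\tau^4/(3\alpha^3)$.

Consider the active hyperedges whose three vertices all have $U_v\in I$. Their expected number is
$$\frac{k|V|}3\cdot\frac12\Big(\frac{\tau^2}\alpha\Big)^3=\frac{\alpha|V|}6.$$
The expected number of intersecting pairs among them is at most
$$|V|\,\frac{k^2}2\cdot\frac14\Big(\frac{\tau^2}\alpha\Big)^4\frac{7\tau^4}{3\alpha^3}=\frac{7\alpha|V|}{24}.$$
Keep each such hyperedge with probability $2/7$, and remove one member of each surviving intersecting pair. This gives a matching of expected size at least $\alpha|V|/42$. By Lemma 5.1(1), $\sum_v\mathbb E[\mathbf 1[U_v\le\alpha]X_v]\ge\alpha|V|/42$.

Next, let $W=\{v:U_v\le\alpha\}$. Since $\int_\alpha^1w\le\tau^2/\alpha$, the expected number of active hyperedges that miss $W$ is at most $\alpha|V|/6$. Lemma 5.1(2) gives $\mathbb E\|X\|_1\le2\ell\alpha|V|$. ∎

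### 5.3 Tracing the Correlation to Hubs

The value $X_v$ can respond to $U_v$ only through the hyperedges at $v$. We compare its response to a hyperedge with the response when another vertex of that hyperedge is a hub. The difference is a response to hyperedges one step farther away, so the comparison can be repeated. Each repetition costs a factor of 2, as in Hardy's inequality. This cost is recovered because a hyperedge offers two vertices through which to continue.

Let $\phi_e=(a_e-p_e)/(1-p_e)$. Then $|\phi_e|\le1$. Given $U$, it has mean 0 and mean absolute value $2p_e$. For any $\Psi$, write $\partial_e\Psi=\Psi|_{a_e=1}-\Psi|_{a_e=0}$. The average of $\Psi\phi_e$ over $a_e$ is $p_e\,\partial_e\Psi$.

**Lemma 5.3.** *Let $\Psi$ be a bounded function of the state and of $(U_x)_{x\ne v}$. Define*
$$\zeta(u)=\mathbf 1[u>\tau]\,\frac{\min(u,\alpha)-\alpha u}u,\qquad\zeta^*(u)=\mathbf 1[u>\tau]\,(1-u),$$
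*both with values in $[0,1]$. Then*
$$\mathbb E\big[(\mathbf 1[U_v\le\alpha]-\alpha)\Psi\big]=2\sum_{e\ni v}\mathbb E[\Psi\,\zeta(U_v)\,\phi_e],\tag{5}$$
*and for every $e\ni v$,*
$$\mathbb E[\Psi\phi_e]=(2-\tau)\,\mathbb E\big[\Psi\phi_e\mathbf 1[U_v\le\tau]\big]-2\sum_{e'\ni v,\ e'\ne e}\mathbb E[\Psi\phi_e\,\zeta^*(U_v)\,\phi_{e'}].\tag{6}$$

*Proof.* The function $u\mapsto\mathbb E[\Psi\mid U_v=u]$ is continuous, and is constant on $[0,\tau]$. For $u>\tau$, differentiating the probabilities of the bits $a_e$ gives
$$\frac d{du}\mathbb E[\Psi\mid U_v=u]=-\frac2u\sum_{e\ni v}\mathbb E[\Psi\phi_e\mid U_v=u].\tag{7}$$
The function $\min(u,\alpha)-\alpha u$ is an antiderivative of $\mathbf 1[u\le\alpha]-\alpha$ that vanishes at 0 and 1. Integration by parts gives (5).

For (6), let $\tilde\Psi=(p_e/w(U_v))\,\partial_e\Psi$, which depends on neither $U_v$ nor $a_e$. Let $\psi(u)=\mathbb E[\tilde\Psi\mid U_v=u]$. Then $\mathbb E[\Psi\phi_e\mid U_v=u]=w(u)\psi(u)$.

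We have $\int_0^1w=(2-\tau)\tau$, and $\int_u^1w=u(1-u)w(u)$ for $u\ge\tau$. Hence
$$\mathbb E[\Psi\phi_e]=(2-\tau)\,\tau\psi(0)+\int_\tau^1u(1-u)w(u)\psi'(u)\,du.$$
The first term is the first term of (6). For the second, apply (7) to $\tilde\Psi$. The summand for $e$ itself vanishes, leaving
$$w(u)\psi'(u)=-\frac2u\sum_{e'\ni v,\ e'\ne e}\mathbb E[\Psi\phi_e\phi_{e'}\mid U_v=u].\qquad∎$$

The next lemma bounds the total response to all hyperedges at one vertex.

**Lemma 5.4.** *Fix $z\in V$. Condition on $U$ and on the states of all hyperedges that do not contain $z$. For each $r\in V$, let $e(r)$ be a hyperedge containing $z$, and let $Z_r\in[-1,1]$ be a constant. Then*
$$\Big|\sum_rZ_r\,\mathbb E[X_r\phi_{e(r)}]\Big|\le\ell+\frac\ell{\sqrt k}\sum_{e\ni z}2p_e.$$

*Proof.* For $j\in[k]$, let $\phi_{e,j}=\phi_e$ if $e$ admits a $(z,j)$-flip, and let $\phi_{e,j}=0$ otherwise. Obtain $s'$ from $s$ by flipping each $e\ni z$ independently with probability $|\phi_{e,j}|$.

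This move is reversible, because $p_e\cdot1=(1-p_e)\cdot\frac{p_e}{1-p_e}$ and $B_e$ is uniform. So $(s,s')$ is an exchangeable pair. Also $\mathbb E[a_e-a_e'\mid s]=\phi_{e,j}$. Therefore
$$\mathbb E[X_r\phi_{e,j}]=\tfrac12\,\mathbb E\big[(X_r(s)-X_r(s'))(a_e-a_e')\big].$$
Lemma 5.1(4) gives $|\sum_rZ_r\mathbb E[X_r\phi_{e(r),j}]|\le\ell/2$ for each $j$.

Write $\phi_e=\frac2k\sum_j\phi_{e,j}+\varepsilon_e$. The first part contributes at most $\ell$.

The error $\varepsilon_e$ depends only on $(a_e,B_e)$ and has mean 0. Its absolute value is $|\phi_e|\,|1-2\beta_e|$, where $\beta_e$ is the fraction of $j$ with $(z,j)\in B_e$. Thus $\mathbb E|\varepsilon_e|\le2p_e/\sqrt k$. Let $s^e$ be $s$ with $(a_e,B_e)$ reset to a fixed value. By Lemma 5.1(3),
$$\sum_r\big|\mathbb E[X_r\varepsilon_e]\big|=\sum_r\big|\mathbb E[(X_r(s)-X_r(s^e))\varepsilon_e]\big|\le\frac{2p_e\ell}{\sqrt k}.$$
Summing over $e\ni z$ completes the proof. ∎

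**Lemma 5.5.** $\Gamma\le12\ell\tau|V|$.

*Proof.* A *path of length $i$* is a nonbacktracking walk $P=(v_0,e_1,v_1,\dots,v_{i-1},e_i)$ in the incidence graph. Its weight is
$$Z_P=\zeta(U_{v_0})\prod_{j=1}^{i-1}\big(-\phi_{e_j}\zeta^*(U_{v_j})\big)\in[-1,1].$$
Summing over paths of length $i$, define
$$R_i=\sum_P\mathbb E[X_{v_0}Z_P\phi_{e_i}],\qquad A_i=\sum_P\ \sum_{z\in e_i\setminus\{v_{i-1}\}}\mathbb E\big[X_{v_0}Z_P\phi_{e_i}\mathbf 1[U_z\le\tau]\big].$$
By (5), $\Gamma=2R_1$.

Let $i\le M$. By the girth condition, neither vertex $z\in e_i\setminus\{v_{i-1}\}$ equals $v_0$ or lies in an earlier hyperedge of $P$. So $Z_P$ depends neither on $U_z$ nor on the states of hyperedges containing $z$. Apply (6) to $\Psi=X_{v_0}Z_P$ at each of these two vertices, and average the two identities. Summing over $P$ gives
$$R_i=(1-\tau/2)A_i+R_{i+1}.\tag{8}$$

We first bound the remainder. At most one path of length at most $M$ has a given first vertex and last hyperedge. By Lemma 5.1(3),
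$$\sum_{i\le M}|R_i|\le\sum_{e\in E}\mathbb E\big[p_e\|\partial_eX\|_1\big]\le\ell k|V|.$$
Since $M=k^2$, some $i^*\le M$ has $|R_{i^*}|\le\ell|V|/k\le\ell\tau|V|$.

Next, group the terms of $\sum_{i<i^*}A_i$ by $z$. For a fixed $z$, each first vertex occurs in at most one term. So Lemma 5.4 applies, with $Z_r=0$ for vertices $r$ that do not occur. The vertex $z$ is a hub with probability $\tau$, and $\mathbb E[2p_e\mid U_z]\le4\tau^2$ for each $e\ni z$. The terms for $z$ therefore total at most
$$\tau\ell\big(1+4\tau^2\sqrt k\big)=5\tau\ell$$
in absolute value. Summing (8) over $i<i^*$ gives $|R_1|\le6\ell\tau|V|$. ∎

*Proof of Theorem 1.5 (lower bound).* Since $\tau=\alpha^2$, Lemmas 5.2 and 5.5 give $\alpha/42\le14\ell\alpha^2$. Hence
$$\rho=\frac\ell{16}\ge\frac{k^{1/8}}{10^4},\qquad\text{where }k=\Big\lfloor\frac D{4(2\sigma+1)}\Big\rfloor.\qquad∎$$

## References

[AP20] L. Ambrosio and D. Puglisi. Linear extension operators between spaces of Lipschitz maps and optimal transport. *J. Reine Angew. Math.*, 2020.

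[ASSSU26] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke and J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[BBDS13] J. Blocki, A. Blum, A. Datta and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. *ITCS*, 2013.

[CD20] R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. *SODA*, 2020.

[CL02] F. Chung and L. Lu. Connected components in random graphs with given expected degree sequences. *Ann. Comb.*, 2002.

[CZ13] S. Chen and S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. *SIGMOD*, 2013.

[DLL16] W.-Y. Day, N. Li and M. Lyu. Publishing graph degree distribution with node differential privacy. *SIGMOD*, 2016.

[FLSUW95] Z. Füredi, F. Lazebnik, Á. Seress, V. Ustimenko and A. Woldar. Graphs of prescribed girth and bi-degree. *J. Combin. Theory Ser. B*, 1995.

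[FY24] N. Fleming and Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv preprint, 2024.

[GL89] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[GS00] V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[JR13] M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.

[JS06] A. Juels and M. Sudan. A fuzzy vault scheme. *Des. Codes Cryptogr.*, 2006.

[KNRS13] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

[KRST23] I. Kalemaj, S. Raskhodnikova, A. Smith and C. Tsourakakis. Node-differentially private estimation of the number of connected components. *PODS*, 2023.

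[KY23] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for covering problems. arXiv:2307.08213, 2023.

[LN05] J. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

[LRSS25] E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.

[McS34] E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.

[RS15] S. Raskhodnikova and A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.
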